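# Finite element error estimates for state-constrained optimal control of the Stokes equations in non-convex polygons and polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract:** We discretize a linear-quadratic control problem for the 2d and 3d Stokes equations with a convex state constraint and control bounds $a<0<b$. The domain is any Lipschitz polygon or polyhedron, and the meshes are quasi-uniform. The state is approximated by elements of at least second order that admit a local Fortin operator, such as Taylor–Hood elements. If the velocity is confined everywhere to a closed convex neighborhood of the origin, the $L^2$-error of the control is $O(h)$, regardless of re-entrant corners and edges. For an arbitrary closed convex constraint on an interior subdomain with a Slater point, the error is $O(h|\log h|^{1/2})$. An example shows that this logarithm cannot be removed for piecewise constant controls.

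**Keywords:** optimal control, Stokes equations, state constraints, non-convex domains, pollution effect, finite elements

## 1. Introduction

We study finite element approximations of the problem

$$
\text{(P)}\quad\begin{cases}
\text{minimize} & J(v,u):=\frac12\|v-z\|_{L^2(\Omega)^d}^2+\frac\alpha2\|u\|_{L^2(\Omega)^d}^2\\
\text{subject to} & -\Delta v+\nabla p=u,\quad \nabla\cdot v=0\ \text{ in }\Omega,\quad v=0\ \text{ on }\Gamma:=\partial\Omega,\\
\text{and} & v\in K\subset L^\infty(\Omega')^d,\qquad a\le u(x)\le b\ \text{ a.e. in }\Omega .
\end{cases}
$$

Here $\Omega'\subseteq\Omega\subset\mathbb R^d$, $d=2,3$, and $K$ is closed and convex. In the standard examples, $K$ consists of the fields with values in a given box or ball.

The error analysis of (P) goes back to de los Reyes, Meyer and Vexler (2008). Under a Slater condition, their main result (Theorem 5.1 there) states that the optimal control $\bar u$ and its approximation $\bar u_h$ satisfy

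$$\|\bar u-\bar u_h\|_{L^2(\Omega)^d}\le C\sqrt{\max\{h^{4-d-\varepsilon},\delta(h)\}},\tag{1}$$

where $\delta(h)$ is the $L^\infty$-error of the Stokes discretization. They deduce the order $2-d/2-\varepsilon$ for smooth domains and $1-d/4$ for convex polygons and polyhedra. For convex polygons with interior constraints, or with angles at most $\pi/2$, they obtain $1-\varepsilon$.

More is known for scalar equations. After Deckelnick and Hinze (2007) and Meyer (2008), Rösch and Steinig (2012) proved orders between $3/4$ and $1-\varepsilon$ in three dimensions with control and state constraints. Casas, Mateos and Vexler (2014) obtained $h|\log h|$ for box constraints on the state from additional regularity of the multiplier. Brenner, Gedicke and Sung (2020) admit non-convex polytopes, but on quasi-uniform meshes their order is limited by the index of elliptic regularity.

The same limitation is built into (1). A re-entrant corner with singular exponent $\lambda$ pollutes the whole domain (see Wahlbin, 1984, for the Laplacian), so even in the interior one cannot expect more than $\delta(h)\sim h^{2\lambda}$. For a backward-facing step, $\lambda\approx0.544$.

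We show that neither term in (1) reflects the true error. Let $\Omega$ be any Lipschitz polygon or polyhedron and let $a<0<b$. Use, for instance, Taylor–Hood elements on quasi-uniform meshes in which each cell has an interior vertex, with piecewise constant or piecewise linear controls. Theorem 6.1 then gives

$$\|\bar u-\bar u_h\|_{L^2(\Omega)^d}\le\begin{cases}C\,h|\log h|^{1/2}&\text{for any closed convex $K$ with a Slater point, if }\overline{\Omega'}\subset\Omega,\\ C\,h&\text{for the constraint } v(x)\in\mathcal C\text{ in }\Omega,\ \mathcal C\text{ closed and convex},\ 0\in\operatorname{int}\mathcal C.\end{cases}$$

The first bound is attained for piecewise constant controls.

The proof has two new ingredients. First, we construct a bound-preserving interpolation of the control whose effect on the state is of second order, up to a logarithm, for every bounded control. A related second-order effect is known for ordinary differential equations (Veliov, 1997). Second, we show that in the interior the finite element error coincides, up to $O(h^2)$, with the flow generated by a force of size $O(h)$ acting near the wall. The control bounds are inactive there, so this force can be absorbed into the control. The pollution then enters the estimate linearly instead of under a square root. The final comparison of two variational inequalities follows Falk (1973), Meyer (2008) and de los Reyes, Meyer and Vexler (2008).

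Sections 2 and 3 fix the setting and the discretization. The two ingredients are developed in Sections 4 and 5, and Section 6 contains the main theorem. Section 7 treats nodal constraints and improves (1) for general discretizations. Section 8 gives the lower bound.

## 2. Notation and assumptions

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$. The norms of $L^\infty(\Omega)$ and $L^1(\mathbb R^d)$ are $\|\cdot\|_\infty$ and $\|\cdot\|_1$. Inequalities between vectors hold componentwise, and $\mathbf e_j$ is the $j$th unit vector. We set

$$V:=H^1_0(\Omega)^d,\qquad V_\infty:=L^\infty(\Omega')^d,\qquad U:=\{u\in L^2(\Omega)^d\mid a\le u\le b\},$$
$$\Omega_t:=\{x\in\Omega\mid \operatorname{dist}(x,\Gamma)>t\},\qquad \Sigma_t:=\{x\in\Omega\mid \operatorname{dist}(x,\Gamma)<t\},$$

and let $L$ be the space of functions in $L^2(\Omega)$ with mean zero. In convolutions, functions on $\Omega$ are extended by zero. The constants $c$ and $C$ never depend on $h$, and $C$ may depend on all data of (P).

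Let $Gu=(v,p)\in V\times L$ be the weak solution of the Stokes system with force $u$, and put $Su:=v$. The operator $S$ is self-adjoint in $L^2(\Omega)^d$.

**Assumption 2.1** *$\Omega\subset\mathbb R^d$, $d=2,3$, is a bounded Lipschitz domain with polygonal or polyhedral boundary. Moreover, $\alpha>0$, $z\in L^2(\Omega)^d$, and $a,b\in\mathbb R^d$ satisfy $a<0<b$.*

**Assumption 2.2** *One of the following holds.*

- (A) *$\Omega'$ is open, $\overline{\Omega'}\subset\Omega$, $K\subset V_\infty$ is closed and convex, and $S\hat u\in\operatorname{int}K$ for some $\hat u\in U$.*
- (B) *$\Omega'=\Omega$ and $K=\{v\in V_\infty\mid v(x)\in\mathcal C\text{ a.e.}\}$, where $\mathcal C\subset\mathbb R^d$ is closed and convex and $0\in\operatorname{int}\mathcal C$.*

**Proposition 2.1** *As operators on $L^2(\Omega)^d$,*

1. *$G$ is compact into $H^{3/2}(\Omega)^d\times H^{1/2}(\Omega)$;*
2. *$S$ is bounded into $C^{0,\gamma}(\bar\Omega)^d$ for some $\gamma>0$;*
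3. *$S$ is bounded into $W^{2,1}(\Omega)^d$.*

*Proof.* We quote two facts on bounded Lipschitz domains with $d=2,3$. See Fabes, Kenig and Verchota (1988), Brown and Shen (1995), and, for $d=2$ and general topology, Mitrea and Wright (2012). First, $S$ is bounded into $W^{1,q}(\Omega)^d$ for some $q>d$, which gives 2. Second, the solution of the homogeneous Stokes system with Dirichlet data $g\in H^1(\Gamma)^d$ of zero total flux satisfies

$$\|w\|_{H^{3/2}(\Omega)}+\|\pi\|_{H^{1/2}(\Omega)/\mathbb R}\le c\|g\|_{H^1(\Gamma)}.$$

Let $(v_0,p_0)\in H^2\times H^1$ solve the Stokes problem with force $u$ in a large ball. The map $u\mapsto v_0|_\Gamma\in H^1(\Gamma)^d$ is compact. Applying the second fact to $(v_0,p_0)-Gu$ proves 1.

For 3, let $\varrho$ be the distance to the vertices ($d=2$) or edges ($d=3$). Cover $\Omega$, with bounded overlap, by interior balls and by half-balls on the faces whose radii are small multiples of $\varrho$. The local $H^2$-estimates (Galdi, 2011, Sections IV.4 and IV.5), scaled and summed, give

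$$\|\varrho^{3/4}\nabla^2v\|\le c\big(\|u\|+\|\varrho^{-1/4}\nabla v\|+\|\varrho^{-1/4}p\|\big).$$

Since $\varrho^{-3/2}\in L^1(\Omega)$ and $H^{1/2}(\Omega)\hookrightarrow L^3(\Omega)$, the right-hand side is at most $c\|u\|$. As $\varrho^{-3/4}\in L^2(\Omega)$, assertion 3 follows. ∎

The feasible set of (P) is therefore nonempty, closed and convex, so (P) has a unique solution $\bar u$. We put $(\bar v,\bar p):=G\bar u$. The reduced cost $f(u):=J(Su,u)$ has the gradient $f'(u)=\alpha u+S(Su-z)$.

All interior estimates will come from a truncated Stokeslet. Let $\Phi$ be the fundamental solution of $\Delta^2$, that is, $|x|^2\log|x|/(8\pi)$ for $d=2$ and $-|x|/(8\pi)$ for $d=3$. Fix a radial $\chi_0\in C_c^\infty(B_1)$ with $\chi_0=1$ on $B_{1/2}$, and set

$$\Phi_t(x):=t^{4-d}(\chi_0\Phi)(x/t),\qquad E_t:=\nabla^2\Phi_t-(\Delta\Phi_t)I,\qquad P_t:=\nabla\Delta\Phi_t .$$

Then $\Delta^2\Phi_t=\delta_0-\zeta_t$, where $\zeta_t=t^{-d}\zeta_1(\cdot/t)\in C_c^\infty(B_t)$ is radial, has integral one, and vanishes on $B_{t/2}$. Consequently,

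$$-\Delta(E_t\mathbf e_j)+\nabla (P_t\cdot\mathbf e_j)=(\delta_0-\zeta_t)\mathbf e_j,\qquad\nabla\cdot(E_t\mathbf e_j)=0.\tag{2}$$

**Lemma 2.1** *Let $0<h\le t$. Then $\Phi_t-\Phi_h$ is smooth and, with $c$ independent of $t$,*

$$|\nabla^m(\Phi_t-\Phi_h)(x)|\le c\,(h+|x|)^{4-d-m},\qquad m=4,5,\tag{3}$$

$$\begin{gathered}\|E_h\|_1\le ch^2,\qquad\|\nabla E_h\|_1+\|P_h\|_1\le ch,\qquad \|\nabla^2(E_t-E_h)\|_1\le c\big(1+\log\tfrac th\big),\\ \|\nabla^3(E_t-E_h)\|_1+\|\nabla^2(P_t-P_h)\|_1\le ch^{-1}.\end{gathered}\tag{4}$$

*Moreover, $(v,p)=Gu$ satisfies*

$$v=E_t*u+\zeta_t*v,\qquad p=P_t*u+\zeta_t*p\qquad\text{in }\Omega_t .\tag{5}$$

*Proof.* On $B_{h/2}$ the function $\Phi_t-\Phi_h$ is a polynomial of degree at most two. By scaling, $|\nabla^m\Phi_t|\le c|x|^{4-d-m}$ for $m\ge3$, uniformly in $t$. This gives (3), and (4) follows by scaling and integration. For (5), convolve the identities $\Delta^2v=\nabla(\nabla\cdot u)-\Delta u$ and $\Delta^2p=\Delta\nabla\cdot u$ with $\Phi_t$. ∎

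## 3. Discretization

**Assumption 3.1** *$\{\mathcal T_h\}$ is a shape-regular, quasi-uniform family of conforming simplicial meshes of $\Omega$ with maximal cell diameter $h$.*

**Assumption 3.2** *$V_h\subset V$ and $Q_h\subset L^2(\Omega)$ are affine-equivalent polynomial Lagrange finite element spaces whose shape functions include $\mathcal P_2^d$ and $\mathcal P_1$, respectively. There is a linear projection $F_h$ of $V$ onto $V_h$ such that*

$$(\nabla\cdot(w-F_hw),q_h)=0,\qquad\|\nabla F_hw\|_{L^2(T)}\le c\|\nabla w\|_{L^2(\omega_T)}\tag{6}$$

*for all $w\in V$, $q_h\in Q_h$ and $T\in\mathcal T_h$, where $\omega_T:=\{x\in\Omega\mid\operatorname{dist}(x,T)<c_0h\}$.*

We write $I_h$ for the nodal interpolant in either space and put $c_1:=c_0+2$.

**Remark 3.1** *Assumption 3.2 holds for the Taylor–Hood pairs $\mathcal P_k/\mathcal P_{k-1}$ if every cell has an interior vertex. See Girault and Scott (2003) for $k\ge d$ and Diening, Storn and Tscherpel (2022) for $k=2$. Any local Fortin operator $F_h^0$ yields the projection $Z+F_h^0(1-Z)$, where $Z$ is the Scott–Zhang projection onto $V_h$.*

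The discrete state $G_hu=(v_h,p_h)\in V_h\times(Q_h\cap L)$ is defined by

$$(\nabla v_h,\nabla w_h)-(p_h,\nabla\cdot w_h)+(\nabla\cdot v_h,q_h)=(u,w_h)\qquad\forall\,(w_h,q_h)\in V_h\times Q_h .$$

It exists because (6) implies the inf-sup condition. The operator $S_hu:=v_h$ is self-adjoint.

**Assumption 3.3** *$U_h=\operatorname{span}\{\phi_1,\dots,\phi_n\}^d$, where the functions $\phi_i\ge0$ have positive integrals, sum to one on $\Omega$, and have supports of diameter at most $2h$.*

This includes piecewise constant and piecewise linear controls. The discrete problem is

$$(\mathrm P_h)\qquad\min\ f_h(u_h):=J(S_hu_h,u_h)\quad\text{s.t.}\quad u_h\in U_h\cap U,\quad S_hu_h\in K .$$

From now on, $h$ is sufficiently small. The threshold may depend on the data and on fixed parameters, but not on the functions being estimated.

**Lemma 3.1** *We have $\sup_{u\in U}\|(S-S_h)u\|_\infty\to0$ as $h\to0$. For all $u\in L^2(\Omega)^d$,*

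$$\|\nabla(S-S_h)u\|\le ch^{1/2}\|u\|,\qquad\|(S-S_h)u\|\le ch\|u\|.\tag{7}$$

*Proof.* Let $Z_h$ be the piecewise linear operator of Scott and Zhang (1990), and put

$$\epsilon_h(v,p):=h^{-1/2}\Big(\|\nabla(v-Z_hv)\|+\inf_{q_h\in Q_h}\|p-q_h\|\Big).$$

These seminorms are uniformly bounded on $H^{3/2}\times H^{1/2}$. Quasi-optimality and the Aubin–Nitsche argument give (7). The seminorms tend to zero on smooth pairs, hence uniformly on the relatively compact set $G(U)$. By an inverse estimate and $V\hookrightarrow L^6$,

$$\|Z_hv-v_h\|_\infty\le ch^{-1/2}\|\nabla(Z_hv-v_h)\|\le c\,\epsilon_h(v,p).$$

Finally, $\|v-Z_hv\|_\infty\le ch^\gamma\|u\|$. ∎

**Remark 3.2** *In case* (B)*, Proposition 2.1 and Lemma 3.1 provide a fixed strip along $\Gamma$ in which $Su$ and $S_hu$ take values in $\mathcal C$ for all $u\in U$. Removing the closure of this strip from $\Omega'$ changes neither* (P) *nor* $(\mathrm P_h)$*, and we do so from now on. Then* (B) *is a special case of* (A) *with $\hat u=0$, in which $\bar v(x)\in\mathcal C$ holds on all of $\Omega$.*

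## 4. Interpolation estimates

We start from the quasi-interpolant of Carstensen (1999),

$$\Pi_hu=\sum_i\frac{(u,\phi_i)}{(1,\phi_i)}\,\phi_i .$$

Let $A_rw(x)$ be the mean of $w$ over $B_r(x)$. With $\kappa:=2^d$ we define, componentwise on functions on $\Omega$,

$$A:=A_{4h},\qquad T_h:=\Pi_hA_{2h},\qquad M:=\frac{\kappa A-T_h}{\kappa-1}.$$

The kernel of $T_h$ on $\Omega\times\mathbb R^d$ lies between $0$ and $|B_{2h}|^{-1}1_{\{|x-y|\le4h\}}$, which is the kernel of $\kappa A$. Its integral in $y$ is one, and its integral in $x$ is $|\Omega\cap B_{2h}(y)|/|B_{2h}|$. Hence the kernel $m$ of $M$ satisfies

$$\begin{gathered}0\le m(x,y)\le ch^{-d}1_{\{|x-y|\le4h\}},\qquad\int_{\mathbb R^d}m(x,y)\,dy=1,\\ \int_\Omega m(x,y)\,dx=\frac{|\Omega\cap(B_{4h}(y)\setminus B_{2h}(y))|}{|B_{4h}\setminus B_{2h}|}\le1 .\end{gathered}\tag{8}$$

Thus $T_h$ and $M$ are positive operators of norm at most one in $L^1$, $L^\infty$ and $L^2$. Our interpolation operator is

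$$\Lambda_hu:=T_hw\in U_h,\qquad w:=\frac1\kappa\sum_{j=0}^\infty\Big(1-\frac1\kappa\Big)^jM^ju .\tag{9}$$

**Lemma 4.1** *The linear operator $\Lambda_h$ is positive and has norm at most one in $L^1$, $L^2$ and $L^\infty$. In particular, $\Lambda_hU\subset U$. The function $w$ in (9) satisfies $\|w\|_\infty\le\|u\|_\infty$ and*

$$u-\Lambda_hu=\kappa(w-Aw),\qquad w-u=(\kappa-1)(Mw-w)\qquad\text{in }\Omega .\tag{10}$$

*If $u\in C^1(\mathbb R^d)^d$ vanishes outside $\Omega$, then $\|u-\Lambda_hu\|_\infty\le ch\|\nabla u\|_\infty$.*

*Proof.* The weights in (9) are positive and sum to one, which gives positivity and the norm bounds. Since $a\le0\le b$, these imply $\Lambda_hU\subset U$. Both identities in (10) restate $\kappa w=u+(\kappa-1)Mw$.

In the last assertion, $\|Mu-u\|_\infty$ and $\|T_hu-u\|_\infty$ are at most $4h\|\nabla u\|_\infty$. Hence $\|T_hM^ju-u\|_\infty\le4(j+1)h\|\nabla u\|_\infty$, and we sum with the weights in (9). ∎

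Since balls are symmetric, Taylor's formula gives

$$\|\psi-A\psi\|_1\le ch\|\nabla\psi\|_1,\qquad\|\psi-A\psi\|_1\le ch^2\|\nabla^2\psi\|_1 .\tag{11}$$

By mollification, the second bound also holds when $\nabla^2\psi$ is a finite measure.

**Lemma 4.2** *For $u\in L^\infty(\Omega)^d$ we have $\|S(u-\Lambda_hu)\|\le ch^2\|u\|_\infty$.*

*Proof.* Let $\varphi\in L^2(\Omega)^d$ and extend $\psi=S\varphi$ by zero. By Proposition 2.1 and the trace theorem in $W^{1,1}$, the Hessian of $\psi$ is a measure on $\mathbb R^d$ of mass at most $c\|\varphi\|$. So (10) and (11) yield

$$(S(u-\Lambda_hu),\varphi)=\kappa(w,\psi-A\psi)\le ch^2\|u\|_\infty\|\varphi\|.\qquad∎$$

**Lemma 4.3** *Fix $t>0$. For $u\in L^\infty(\Omega)^d$ and $v=Su$,*

$$|S\Lambda_hu-v|\le ch^2|\log h|\,\|u\|_\infty,\qquad|S\Lambda_hu-A^\kappa v|\le ch^2\|u\|_\infty\qquad\text{in }\Omega_{2t}.$$

*Proof.* Let $\|u\|_\infty\le1$ and $k:=E_t-AE_t$. Splitting $E_t=E_h+(E_t-E_h)$ and using (4) and (11), we find

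$$\|k\|_1\le ch^2|\log h|,\qquad\|\nabla k\|_1\le ch .\tag{12}$$

By (5), (10) and Lemma 4.2,

$$v-S\Lambda_hu=\kappa\,k*w+O(h^2)\qquad\text{in }\Omega_{2t}.$$

This proves the first estimate.

For $x\in\Omega_{2t}$, the last integral in (8) equals one whenever $k(x-y)\ne0$. Therefore

$$|k*(Mw-w)|(x)=\Big|\int_\Omega\!\int_\Omega m(\xi,y)\big(k(x-\xi)-k(x-y)\big)w(y)\,d\xi\,dy\Big|\le ch\|\nabla k\|_1\le ch^2 .$$

With (10) we obtain $v-S\Lambda_hu=\kappa\,k*u+O(h^2)$. On the other hand, (5), (11) and (12) give

$$v-A^\kappa v=\sum_{j=0}^{\kappa-1}A^j(v-Av)=\sum_{j=0}^{\kappa-1}(A^jk)*u+O(h^2)=\kappa\,k*u+O(h^2)\qquad\text{in }\Omega_{2t}.$$

Subtracting proves the second estimate. ∎

## 5. Interior estimates and the pollution term

The first three lemmas give an interior gradient bound. For convex domains, bounds of this kind are due to Behringer, Leykekhman and Vexler (2020). We give a direct proof that does not need convexity. It uses the superapproximation technique of Nitsche and Schatz (1974), which Arnold and Liu (1995) and Guzmán and Leykekhman (2012) developed for the Stokes system.

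Let $\|u\|_\infty\le1$, $(v,p)=Gu$, $(v_h,p_h)=G_hu$ and $e:=v-v_h$. Then

$$(\nabla e,\nabla w_h)=(p-p_h,\nabla\cdot w_h),\qquad(\nabla\cdot e,q_h)=0\qquad\forall\,(w_h,q_h)\in V_h\times Q_h.\tag{13}$$

Fix $\sigma\in(0,1]$, on which the constants may depend. Put $v_I:=I_hv$ and $p_I:=I_h(\chi_\sigma p)$, where $\chi_\sigma\in C_c^\infty(\Omega)$ equals one on $\Omega_{\sigma/2}$.

By (4) and (5) with $t=\sigma/2$, the pair $(v,p)$ splits on $\Omega_{\sigma/2}$ into $(E_h*u,P_h*u)$ and a smooth remainder. The first part is $O(h)$ in $W^{1,\infty}\times L^\infty$. For the remainder, the third derivatives of the velocity and the second derivatives of the pressure are $O(h^{-1})$. Since $I_h$ reproduces $\mathcal P_2^d$ and $\mathcal P_1$, respectively,

$$|\nabla(v-v_I)|+|p-p_I|\le ch\qquad\text{in }\Omega_\sigma .\tag{14}$$

We measure the error by

$$g:=|\nabla e|+|p-p_I|,\qquad[g]_{x,R}:=|B_R|^{-1/2}\|g\|_{L^2(B_R(x))}.$$

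**Lemma 5.1** *Let $\psi\in C_c^\infty(\Omega)^d$ be solenoidal, and let $q$ be smooth with $\nabla q$ compactly supported in $\Omega$. Then*

$$|(e,-\Delta\psi+\nabla q)|\le ch^2\int_\Omega g(y)\sup_{\Omega\cap B_{c_1h}(y)}\big(|\nabla^3\psi|+|\nabla^2q|\big)\,dy.\tag{15}$$

*For every $t\ge c_1h$ there is a function $\Theta\ge0$ supported in $\bar B_{2t}$ such that*

$$|e-\zeta_t*e|\le\Theta*g\ \text{ in }\Omega_{2t},\qquad\|\Theta\|_1\le ch,\tag{16}$$

*with $c$ independent of $t$.*

*Proof.* By (6) and (13),

$$(e,-\Delta\psi+\nabla q)=(\nabla e,\nabla(\psi-F_h\psi))-(p-p_I,\nabla\cdot(\psi-F_h\psi))-(\nabla\cdot e,q-I_hq).$$

Since $\psi-F_h\psi=(1-F_h)(\psi-I_h\psi)$, (6) and an inverse estimate give

$$\|\nabla(\psi-F_h\psi)\|_{L^\infty(T)}\le c\|\nabla(\psi-I_h\psi)\|_{L^\infty(\omega_T)}.$$

Standard interpolation estimates now yield (15).

For $x\in\Omega_{2t}$, insert $\psi=(E_t-E_h)(\cdot-x)\mathbf e_j$ and $q=(P_t-P_h)(\cdot-x)\cdot\mathbf e_j$. By (2) and (3),

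$$|\zeta_h*e-\zeta_t*e|(x)\le ch^2\int_{B_{2t}(x)}(h+|x-y|)^{-d-1}g(y)\,dy .$$

As $\zeta_h$ has integral one, we also have

$$|e-\zeta_h*e|(x)\le c\int_{B_h(x)}|x-y|^{1-d}|\nabla e(y)|\,dy.$$

Both kernels have $L^1$-norm at most $ch$. ∎

**Lemma 5.2** *Let $R\ge c_1h$, $B_{4R}(x)\subset\Omega_\sigma$ and $e_0\in\mathbb R^d$. With $X:=[g]_{x,4R}$ and $Y:=R^{-1}[e-e_0]_{x,4R}+h$,*

$$[g]_{x,R}^2\le c\big(XY+hR^{-1}X^2\big),$$

*where $c$ is independent of $x$, $R$ and $e_0$.*

*Proof.* All balls are centered at $x$. Let $\pi_h\in Q_h$ be $p_I-p_h$ minus its mean over $B_{3R}$. Choose $y\in H^1_0(B_{3R})^d$ with $\nabla\cdot y=\pi_h$ in $B_{3R}$ and $\|\nabla y\|\le c\|\pi_h\|_{L^2(B_{3R})}$. Then

$$\|\pi_h\|^2_{L^2(B_{3R})}=(\pi_h,\nabla\cdot F_hy)=(\nabla e,\nabla F_hy)-(p-p_I,\nabla\cdot F_hy).$$

Since $\nabla F_hy$ vanishes outside $B_{4R}$, we get $[\pi_h]_{x,3R}\le cX$.

Let $\eta\in C_c^\infty(B_{2R})$ satisfy $0\le\eta\le1$, $\eta=1$ on $B_R$ and $|\nabla\eta|\le c/R$. Put

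$$\xi:=v_I-v_h+(v-v_I)(x)-e_0,\qquad w_h:=I_h(\eta\xi)\in V_h.$$

By (14), $|\nabla(e-\xi)|\le ch$ and $|e-e_0-\xi|\le cRh$ in $B_{4R}$. On a cell $T$, the functions $(1-I_h)(\eta\xi)$ and $(1-I_h)(\eta\pi_h)$ do not change if a constant is subtracted from $\eta$. Inverse estimates therefore give

$$\|\nabla(1-I_h)(\eta\xi)\|_{L^2(T)}\le \frac cR\|\xi\|_{L^2(T)},\qquad\|(1-I_h)(\eta\pi_h)\|_{L^2(T)}\le \frac{ch}R\|\pi_h\|_{L^2(T)} .$$

Hence $\nabla w_h=\eta\nabla e+\Xi$, where $\Xi$ is supported in $B_{3R}$ and $[\Xi]_{x,4R}\le cY$. Testing (13) with $w_h$ and $I_h(\eta\pi_h)$ yields

$$(\eta\nabla e,\nabla e)=-(\nabla e,\Xi)+(p-p_I+\pi_h,\operatorname{tr}\Xi)+\big(\eta(p-p_I)+(1-I_h)(\eta\pi_h),\nabla\cdot e\big).$$

The right-hand side is at most $c|B_R|(XY+hR^{-1}X^2)$. It remains to add $[p-p_I]_{x,R}^2\le chX$. ∎

**Lemma 5.3** *We have $g\le ch$ a.e. in $\Omega_{8\sigma}$.*

*Proof.* Let $R=\ell h$ with $\ell\ge c_1$ to be chosen, and put $N(s):=\sup_{x\in\Omega_s}[g]_{x,R}$. Let $s\ge2\sigma$, $4R\le t\le\sigma$ and $x\in\Omega_{s+3t}$. A covering argument shows that $[g]_{y,4R}\le cN(s)$ whenever $|y-x|\le2t$. By (7),

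$$|\nabla\zeta_t*e|\le ct^{-1-d/2}\|e\|\le ct^{-3}h.$$

For $e_0:=(\zeta_t*e)(x)$, (16) and Minkowski's inequality thus give

$$[e-e_0]_{x,4R}\le chN(s)+cRt^{-3}h .$$

Lemma 5.2 implies $[g]_{x,R}^2\le c\ell^{-1}N(s)^2+ct^{-3}hN(s)$, with $c$ independent of $\ell$. We fix $\ell$ so large that

$$N(s+3t)\le\tfrac1{16}N(s)+ct^{-3}h .$$

Put $t_j:=2^{-j}\sigma$ and $s_j:=2\sigma+6t_j$, and let $j_*$ be the first index with $t_{j_*}<4R$. For $j<j_*$ we have $N(s_j)\le N(s_{j+1})/16+c\,8^jh$. Moreover, $2^{-j_*}\le ch$, and $N(s_{j_*})\le ch^{-3/2}$ by (7) and (14). Iteration gives

$$N(8\sigma)\le ch^4h^{-3/2}+ch\sum_{j\ge0}2^{-j}\le ch .$$

An inverse estimate for $v_I-v_h$, together with (14), turns this into the pointwise bound. ∎

The error $e$ itself need not be $O(h^2)$ in the interior. The next result identifies the excess as the flow driven by a small force near the wall.

**Proposition 5.1** *Fix $0<s\le t$. There are linear operators $W_h:L^2(\Omega)^d\to C^1(\mathbb R^d)^d$ such that $W_hu$ vanishes outside $\Sigma_s$ and*

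$$\|W_hu\|_{C^1}\le ch\|u\|\qquad\forall\,u\in L^2(\Omega)^d,\tag{17}$$
$$\|S_hu-S(u+W_hu)\|_{L^\infty(\Omega_{3t})}\le ch^2\|u\|_\infty\qquad\forall\,u\in L^\infty(\Omega)^d.\tag{18}$$

*Proof.* Choose $\chi\in C_c^\infty(\Omega)$ with $\chi=1$ on $\Omega_{s/2}$. The compact set $\operatorname{supp}\nabla\chi$ meets finitely many components $\Sigma^i$ of $\Sigma_s$. In each of them, choose a smooth connected domain $D_i\Subset\Sigma^i$ containing $\Sigma^i\cap\operatorname{supp}\nabla\chi$, and put $D:=\bigcup_iD_i$. Let $\mathcal B$ act as the Bogovskii operator on each $D_i$. It is a right inverse of the divergence on functions of mean zero, preserves $C_c^\infty$, and is bounded from $H_0^m$ to $H_0^{m+1}$ for every $m$ (Galdi, 2011, Section III.3).

For $\varphi\in C_c^\infty(\Omega_{2t})^d$ let $(\psi,q):=G\varphi$. The function $(1-\chi)1_{\Sigma^i}$ is smooth in $\Omega$, and $\psi\in V$ is solenoidal. Hence $\nabla\chi\cdot\psi$ has mean zero on each $D_i$. Let $\bar q$ equal the mean of $q$ over $D_i$ on $\Sigma^i$, and zero elsewhere. The pair

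$$\tilde\psi:=\chi\psi-\mathcal B(\nabla\chi\cdot\psi),\qquad\tilde q:=\chi q+(1-\chi)\bar q$$

is admissible in (15). It satisfies $-\Delta\tilde\psi+\nabla\tilde q=\varphi+r_\varphi$, where

$$r_\varphi:=-2(\nabla\chi\cdot\nabla)\psi-\psi\Delta\chi+\Delta\mathcal B(\nabla\chi\cdot\psi)+(q-\bar q)\nabla\chi .$$

Since $\varphi$ vanishes on $\Sigma_s$, we have $\nabla q=\Delta\psi$ there. By (5), also $\psi=\zeta_\rho*\psi$ on $D$ for a small fixed $\rho$. Poincaré's inequality and this identity give

$$\|r_\varphi\|\le c\|\psi\|_{H^2(D)}\le c\|\psi\|_{H^{-3}(\Sigma_s)} .$$

So $\psi|_{\Sigma_s}\mapsto r_\varphi$ is a well-defined bounded linear map on a subspace of the Hilbert space $H^{-3}(\Sigma_s)^d$. Extend it to a bounded operator $\mathcal H:H^{-3}(\Sigma_s)^d\to L^2(\Omega)^d$, which does not depend on $h$, and set

$$W_hu:=\mathcal H^*(S-S_h)u\in H^3_0(\Sigma_s)^d\hookrightarrow C^1(\mathbb R^d)^d .$$

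Then (17) follows from (7).

To prove (18), let $\|u\|_\infty\le1$, $x\in\Omega_{3t}$ and $\varphi:=\zeta_t(\cdot-x)\mathbf e_j$. Take $\sigma$ so small that $\operatorname{supp}\chi\cup\bar D\subset\Omega_{9\sigma}$. By (16) and Lemma 5.3,

$$e_j(x)=(e,\varphi)+O(h^2).$$

By interior regularity, $\nabla^3\tilde\psi$ and $\nabla^2\tilde q$ are bounded uniformly in $x$. Hence (15) and Lemma 5.3 give $(e,\varphi+r_\varphi)=O(h^3)$. Finally,

$$(e,r_\varphi)=(W_hu,S\varphi)=(SW_hu,\varphi)=(SW_hu)_j(x),$$

where the last step uses (5) and $W_hu=0$ on $B_t(x)$. Together these relations give $e+SW_hu=O(h^2)$ in $\Omega_{3t}$. ∎

## 6. Convergence analysis

Recall Remark 3.2. We put $t:=\operatorname{dist}(\Omega',\Gamma)/4$, write $d_K$ for the distance to $K$ in $V_\infty$, and set

$$\beta(h):=h^2|\log h|\ \text{ in case (A)},\qquad\beta(h):=h^2\ \text{ in case (B)}.$$

**Lemma 6.1** *Problem $(\mathrm P_h)$ has a unique solution $\bar u_h$, and*

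$$(f'(\bar u),u-\bar u)\ge-C\,d_K(Su)\qquad\forall\,u\in U,\tag{19}$$
$$(f_h'(\bar u_h),u_h-\bar u_h)\ge-C\,d_K(S_hu_h)\qquad\forall\,u_h\in U_h\cap U.\tag{20}$$

*Proof.* Let $K$ contain the ball of radius $2\tau$ about $S\hat u$. Given $\theta>d_K(Su)$, write $Su=y+r$ with $y\in K$ and $\|r\|_{V_\infty}<\theta$. The control $u_\theta:=(\tau u+\theta\hat u)/(\tau+\theta)$ is feasible, because

$$Su_\theta=\frac\tau{\tau+\theta}\,y+\frac\theta{\tau+\theta}\Big(S\hat u+\frac\tau\theta r\Big)\in K .$$

Now (19) follows from $(f'(\bar u),u_\theta-\bar u)\ge0$ and $\|u_\theta-u\|_\infty\le C\theta$.

By Lemma 4.3 and Proposition 5.1, $S_h\Lambda_h\hat u\to S\hat u$ in $V_\infty$. So $K$ contains the ball of radius $\tau$ about $S_h\Lambda_h\hat u$. In particular, $(\mathrm P_h)$ is feasible and hence uniquely solvable. The argument above, with $\Lambda_h\hat u$ in place of $\hat u$, gives (20). ∎

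**Lemma 6.2** *There is $s\in(0,t]$ such that $a/2\le\bar u\le b/2$ a.e. in $\Sigma_s$.*

*Proof.* The Slater condition provides a multiplier $\mu\in V_\infty^*$ (Zowe and Kurcyusz, 1979) with

$$(f'(\bar u),u-\bar u)+\langle\mu,S(u-\bar u)\rangle\ge0\qquad\forall\,u\in U .$$

The functional $v\mapsto\langle\mu,\zeta_t*v\rangle$ is bounded on $L^2(\Omega)^d$, so it equals $(\varphi,\cdot)$ for some $\varphi\in L^2(\Omega)^d$. If $y$ vanishes outside $\Sigma_t$, then $Sy=\zeta_t*Sy$ in $\Omega'$ by (5), and thus $\langle\mu,Sy\rangle=(S\varphi,y)$.

Consequently, on $\Sigma_t$ the control $\bar u$ is the pointwise projection of $-\alpha^{-1}S(\bar v-z+\varphi)$ onto $[a,b]$. The latter field is continuous on $\bar\Omega$ and vanishes on $\Gamma$. Since $a<0<b$, the claim follows. ∎

**Lemma 6.3** *The control $\tilde u:=\Lambda_h\bar u$ satisfies*

$$d_K(S\tilde u)\le C\beta(h),\qquad(f'(\bar u),\tilde u-\bar u)\le C\beta(h),\qquad\|\tilde u-\bar u\|^2\le C\beta(h).$$

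*Proof.* In case (A), the first bound follows from the first estimate of Lemma 4.3. In case (B) it follows from the second one, since $A^\kappa\bar v$ is an average of values in the convex set $\mathcal C$. By $\|\tilde u\|\le\|\bar u\|$ and Lemma 4.2,

$$(f'(\bar u),\tilde u-\bar u)=\alpha(\bar u,\tilde u-\bar u)+(\bar v-z,S(\tilde u-\bar u))\le-\frac\alpha2\|\tilde u-\bar u\|^2+Ch^2 .$$

This gives the second bound. Combining it with (19) for $u=\tilde u$ gives the third. ∎

**Definition 6.1** *With $s$ from Lemma 6.2 and $W_h$ from Proposition 5.1, let*

$$u_c:=\tfrac12(\bar u+\bar u_h+W_h\bar u_h),\qquad u_d:=\Lambda_h(\bar u-W_h\tilde u).$$

**Lemma 6.4** *We have $u_c\in U$, $u_d\in U_h\cap U$, and*

$$d_K(Su_c)\le Ch^2,\qquad\|u_d-\tilde u+W_h\tilde u\|_\infty\le Ch^2,\qquad d_K(S_hu_d)\le C\beta(h).$$

*Proof.* By (17) and Lemma 6.2, both $\bar u+W_h\bar u_h$ and $\bar u-W_h\tilde u$ lie in $U$. Hence so do $u_c$ and $u_d$. By (18), $Su_c$ is within $Ch^2$ of $\frac12(S\bar u+S_h\bar u_h)\in K$.

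The second estimate is the last assertion of Lemma 4.1 applied to $W_h\tilde u$. It implies $\|u_d-\tilde u\|\le Ch$, so $\|W_h(u_d-\tilde u)\|_\infty\le Ch^2$ by (17). Thus $\|u_d+W_hu_d-\tilde u\|_\infty\le Ch^2$, and (18) gives $\|S_hu_d-S\tilde u\|_{V_\infty}\le Ch^2$. Lemma 6.3 completes the proof. ∎

We can now prove the main result.

**Theorem 6.1** *Let Assumptions 2.1, 2.2 and 3.1–3.3 hold. There are $h_0>0$ and $C>0$ such that, for $h<h_0$, problem $(\mathrm P_h)$ has a unique solution $\bar u_h$ and*

$$\|\bar u-\bar u_h\|+\|S\bar u-S_h\bar u_h\|\le\begin{cases}C\,h|\log h|^{1/2}&\text{in case (A)},\\ C\,h&\text{in case (B)}.\end{cases}$$

*Proof.* Put $y:=\tilde u-\bar u_h$ and $\beta:=\beta(h)$. We insert $u_c$ into (19) and $u_d$ into (20). Lemma 6.4 yields

$$(f'(\bar u),\bar u_h-\bar u+W_h\bar u_h)\ge-C\beta,\qquad(f_h'(\bar u_h),y-W_h\tilde u)\ge-C\beta .$$

By linearity of $W_h$,

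$$\bar u_h-\bar u+W_h\bar u_h=-(y-W_h\tilde u)+(\tilde u-\bar u)-W_hy .$$

Adding the two inequalities and using Lemma 6.3 and (17), we obtain

$$(f'(\bar u)-f_h'(\bar u_h),\,y-W_h\tilde u)\le C\beta+(f'(\bar u),\tilde u-\bar u)-(f'(\bar u),W_hy)\le C\beta+Ch\|y\| .$$

By (7) and Lemma 6.3, $f'(\bar u)-f_h'(\bar u_h)$ differs from $\alpha y+S^2y$ by at most $C\sqrt\beta$ in $L^2(\Omega)^d$. Since also $\|W_h\tilde u\|\le Ch$, it follows that

$$\alpha\|y\|^2+\|Sy\|^2\le C\beta+C\sqrt\beta\,\|y\| .$$

Hence $\|y\|\le C\sqrt\beta$. Lemma 6.3 gives the estimate for the control, and (7) then gives the one for the state. ∎

**Corollary 6.1** *Under the assumptions of Theorem 6.1, let $(\bar v_h,\bar p_h):=G_h\bar u_h$. For every open $D\Subset\Omega$,*

$$\|\bar v-\bar v_h\|_{H^1(D)^d}\le C_D\sqrt{\beta(h)} .$$

*If $\Omega$ is convex, then $\|\bar v-\bar v_h\|_{H^1(\Omega)^d}+\|\bar p-\bar p_h\|\le C\sqrt{\beta(h)}$.*

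*Proof.* Split the error into $G(\bar u-\bar u_h)$ and $(G-G_h)\bar u_h$. Theorem 6.1 bounds the first part. The velocity in the second part is $O(h)$ in $H^1(D)^d$ by Lemma 5.3 and (7). On convex domains the second part is $O(h)$ in $V\times L$ by $H^2\times H^1$-regularity (Kellogg and Osborn, 1976; Dauge, 1989). ∎

## 7. Further numerical settings

### 7.1. Constraints at the vertices

Let $i_h$ be the piecewise linear nodal interpolant. In computations one usually requires $i_hS_hu_h\in K$. In case (B) this means that the discrete velocity lies in $\mathcal C$ at every vertex.

**Corollary 7.1** *Let the assumptions of Theorem 6.1 hold, and replace the state constraint in $(\mathrm P_h)$ by $i_hS_hu_h\in K$. Then, for small $h$ and in both cases,*

$$\|\bar u-\bar u_h\|\le Ch|\log h|^{1/2}.$$

*Proof.* Remark 3.2 still applies, since $\|i_hS_hu-Su\|_\infty\to0$ uniformly on $U$. Let $\|u\|_\infty\le1$. By (4) and (5), on $\Omega_t$ the field $Su$ is the sum of a term of size $O(h^2)$ and a term with second derivatives of size $O(|\log h|)$. Hence $\|Su-i_hSu\|_{V_\infty}\le ch^2|\log h|$.

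The cells meeting $\Omega'$ lie in $\Omega_{3t}$, and $i_h$ does not increase the maximum norm on a cell. So (18) gives

$$\|i_hS_hu-S(u+W_hu)\|_{V_\infty}\le ch^2|\log h|\,\|u\|_\infty .$$

Section 6 now applies with this estimate in place of (18) and with $\beta(h)=h^2|\log h|$. ∎

### 7.2. General discretizations

The operator $\Lambda_h$ alone improves (1). This needs neither a polytopal domain, nor a particular element, nor a sign condition on the bounds.

**Theorem 7.1** *Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded Lipschitz domain with connected boundary. Let $\Omega'\subseteq\Omega$ be open, $\alpha>0$, $z\in L^2(\Omega)^d$ and $a\le b$. Let $K\subset V_\infty$ be closed and convex, with $S\hat u\in\operatorname{int}K$ for some $\hat u\in U$. Suppose that Assumption 3.3 holds and that $S_h$ are linear operators with*

$$\|(S-S_h)u\|_{V_\infty}+\|(S-S_h)u\|\le\delta(h)\|u\|_\infty,\qquad\delta(h)\to0 .$$

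*Then, for small $h$,*

$$\|\bar u-\bar u_h\|\le C\sqrt{\max\{h^2|\log h|,\delta(h)\}} .$$

*Proof.* Let $u_0$ be the point of $[a,b]$ nearest to the origin, and put $\tilde\Lambda_hu:=u_0+\Lambda_h(u-u_0)$. By Lemma 4.1, $\tilde\Lambda_h$ maps $U$ into $U_h\cap U$. Since $u_0\cdot(u-u_0)\ge0$ for $u\in U$, the $L^1$- and $L^2$-bounds of that lemma give $\|\tilde\Lambda_hu\|\le\|u\|$.

We use the maximum modulus theorem (Shen, 1995, for $d=3$; Pipher and Verchota, 1993, applied to the stream function, for $d=2$). It states that a weak solution of the homogeneous Stokes system whose boundary values are those of a $C^1$-field is bounded by $c$ times the maximum of these values.

Take $t>2\operatorname{diam}\Omega+2$ in (12), and let $w$ be associated with $u-u_0$ by (9). By (2) and (10), the $C^1$-field $\kappa\,k*w$ solves the Stokes equations in $\Omega$ with force $u-\tilde\Lambda_hu$. By (12) it is bounded by $Ch^2|\log h|$. Applying the quoted theorem to its difference with $S(u-\tilde\Lambda_hu)$, we get

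$$\|S(u-\tilde\Lambda_hu)\|_\infty\le Ch^2|\log h|\qquad\forall\,u\in U .$$

Hence the proofs of Lemmas 6.1 and 6.3 apply with $\tilde\Lambda_h$ and $\beta:=\max\{h^2|\log h|,\delta(h)\}$. Insert $\bar u_h$ into (19) and $\tilde u:=\tilde\Lambda_h\bar u$ into (20). Replacing $f_h'$ by $f'$ in the latter causes an error of at most $C\delta(h)$. With $y:=\tilde u-\bar u_h$, addition gives $(f'(\bar u)-f'(\bar u_h),y)\le C\beta$. Therefore $\alpha\|y\|^2\le C\beta+C\sqrt\beta\|y\|$, and the claim follows as before. ∎

## 8. An example with a logarithmic lower bound

Piecewise constants cannot approximate a smooth nonconstant function with order higher than one. We show that, in case (A), the logarithm is needed for them as well. We make no such claim for piecewise linear controls.

**Theorem 8.1** *Let $\Omega$ and the meshes be as in Assumptions 2.1 and 3.1, and let $\alpha=1$ and $[a,b]=[-1,1]^d$. There are $z$, $\Omega'$ and $K$ satisfying* (A)*, and $c>0$, such that*

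$$\|\bar u-u_h\|\ge ch|\log h|^{1/2}$$

*for all small $h$ and all cellwise constant $u_h$.*

*Proof.* We may assume $\bar B_{2t}(0)\subset\Omega$. Put $\lambda:=E_t\mathbf e_1$, let $\bar u$ be the pointwise projection of $-\lambda$ onto $[-1,1]^d$, and set

$$\bar v:=S\bar u,\qquad z:=\bar v+\zeta_t\mathbf e_1,\qquad\Omega':=B_t,\qquad K:=\{v\in V_\infty\mid v_1\le\bar v_1\text{ a.e.}\}.$$

By (5), every $v=Su$ satisfies $v_1(0)=(\lambda,u)+(\zeta_t,v_1)$. For feasible $u$ we therefore have

$$(f'(\bar u),u-\bar u)=(\bar u+\lambda,u-\bar u)-(v_1-\bar v_1)(0)\ge0,$$

so $\bar u$ is optimal.

To verify the Slater condition, take a solenoidal $\psi\in C_c^\infty(B_{2t})^d$ with $\psi=-\mathbf e_1$ on $B_t$. Since $\bar u$ vanishes outside $B_t$, the control $\hat u:=\bar u-\epsilon\Delta\psi$ belongs to $U$ for small $\epsilon>0$. Its state $\bar v+\epsilon\psi$ lies in $\operatorname{int}K$.

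On $B_{t/2}$ we have $\lambda_2=x_1x_2/(2^d\pi|x|^d)$. For $\theta=1,2$ define

$$D_\theta:=\big\{x\ \big|\ 4\sqrt h/\theta<x_2<\theta\sigma,\ \ |x_1|<\theta x_2^{d-1}/4,\ \ |x_3|<\theta x_2\big\},$$

omitting the last condition if $d=2$. Here $\sigma\le1/2$ is fixed so small that $D_2\subset B_{t/2}$. On $D_2$ we have $|\lambda_2|<1$, hence $\bar u_2=-\lambda_2$, and

$$\partial_1\lambda_2=\frac{x_2(|x|^2-d\,x_1^2)}{2^d\pi|x|^{d+2}}\ge c\,x_2^{1-d}.$$

Since $h\le x_2^2/16$ on $D_1$, every cell $T$ meeting $D_1$ lies in $D_2$. Such a cell contains a ball of radius $ch$, so

$$\inf_{\gamma\in\mathbb R}\|\bar u_2-\gamma\|_{L^2(T)}^2\ge ch^2\int_Tx_2^{2-2d}\,dx .$$

Summing over these cells gives

$$\|\bar u-u_h\|^2\ge ch^2\int_{D_1}x_2^{2-2d}\,dx\ge ch^2\int_{4\sqrt h}^{\sigma}\frac{dx_2}{x_2}\ge ch^2|\log h| .\qquad∎$$

## References

Arnold, D.N. and Liu, X. (1995) Local error estimates for finite element discretizations of the Stokes equations. *M2AN*, **29**, 367–389.

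Behringer, N., Leykekhman, D. and Vexler, B. (2020) Global and local pointwise error estimates for finite element approximations to the Stokes problem on convex polyhedra. *SIAM J. Numer. Anal.*, **58**, 1531–1555.

Brenner, S.C., Gedicke, J. and Sung, L.-Y. (2020) $P_1$ finite element methods for an elliptic optimal control problem with pointwise state constraints. *IMA J. Numer. Anal.*, **40**, 1–28.

Brown, R.M. and Shen, Z. (1995) Estimates for the Stokes operator in Lipschitz domains. *Indiana Univ. Math. J.*, **44**, 1183–1206.

Carstensen, C. (1999) Quasi-interpolation and a posteriori error analysis in finite element methods. *M2AN*, **33**, 1187–1202.

Casas, E., Mateos, M. and Vexler, B. (2014) New regularity results and improved error estimates for optimal control problems with state constraints. *ESAIM Control Optim. Calc. Var.*, **20**, 803–822.

Dauge, M. (1989) Stationary Stokes and Navier–Stokes systems on two- or three-dimensional domains with corners. Part I. *SIAM J. Math. Anal.*, **20**, 74–97.

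Deckelnick, K. and Hinze, M. (2007) Convergence of a finite element approximation to a state-constrained elliptic control problem. *SIAM J. Numer. Anal.*, **45**, 1937–1953.

de los Reyes, J.C., Meyer, C. and Vexler, B. (2008) Finite element error analysis for state-constrained optimal control of the Stokes equations. *Control and Cybernetics*, **37** (2).

Diening, L., Storn, J. and Tscherpel, T. (2022) Fortin operator for the Taylor–Hood element. *Numer. Math.*, **150**, 671–689.

Fabes, E.B., Kenig, C.E. and Verchota, G.C. (1988) The Dirichlet problem for the Stokes system on Lipschitz domains. *Duke Math. J.*, **57**, 769–793.

Falk, R.S. (1973) Approximation of a class of optimal control problems with order of convergence estimates. *J. Math. Anal. Appl.*, **44**, 28–47.

Galdi, G.P. (2011) *An Introduction to the Mathematical Theory of the Navier–Stokes Equations*, 2nd ed. Springer, New York.

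Girault, V. and Scott, L.R. (2003) A quasi-local interpolation operator preserving the discrete divergence. *Calcolo*, **40**, 1–19.

Guzmán, J. and Leykekhman, D. (2012) Pointwise error estimates of finite element approximations to the Stokes problem on convex polyhedra. *Math. Comp.*, **81**, 1879–1902.

Kellogg, R.B. and Osborn, J.E. (1976) A regularity result for the Stokes problem in a convex polygon. *J. Funct. Anal.*, **21**, 397–431.

Meyer, C. (2008) Error estimates for the finite-element approximation of an elliptic control problem with pointwise state and control constraints. *Control and Cybernetics*, **37**, 51–85.

Mitrea, M. and Wright, M. (2012) Boundary value problems for the Stokes system in arbitrary Lipschitz domains. *Astérisque*, **344**.

Nitsche, J.A. and Schatz, A.H. (1974) Interior estimates for Ritz–Galerkin methods. *Math. Comp.*, **28**, 937–958.

Pipher, J. and Verchota, G. (1993) A maximum principle for biharmonic functions in Lipschitz and $C^1$ domains. *Comment. Math. Helv.*, **68**, 385–414.

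Rösch, A. and Steinig, S. (2012) A priori error estimates for a state-constrained elliptic optimal control problem. *ESAIM Math. Model. Numer. Anal.*, **46**, 1107–1120.

Scott, L.R. and Zhang, S. (1990) Finite element interpolation of nonsmooth functions satisfying boundary conditions. *Math. Comp.*, **54**, 483–493.

Shen, Z. (1995) A note on the Dirichlet problem for the Stokes system in Lipschitz domains. *Proc. Amer. Math. Soc.*, **123**, 801–811.

Veliov, V. (1997) On the time-discretization of control systems. *SIAM J. Control Optim.*, **35**, 1470–1486.

Wahlbin, L.B. (1984) On the sharpness of certain local estimates for $\mathring H^1$ projections into finite element spaces: influence of a reentrant corner. *Math. Comp.*, **42**, 1–8.

Zowe, J. and Kurcyusz, S. (1979) Regularity and stability for the mathematical programming problem in Banach spaces. *Appl. Math. Optim.*, **5**, 49–62.
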